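# Extreme Conditional Tail Moments from a trimmed training set. Sharp minimax exponents under convergent tail expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, Girard and Gobet estimate extreme Expected Shortfall and conditional tail moments with a neural network. In their simulations, it is trained only on empirical tail moments at tail probabilities above a fixed $\zeta>0$. We determine what can be learned from such a training set. The data are i.i.d., and their local tail index is assumed to be an absolutely convergent series of powers $u^{\lambda_j}$ on $(0,R]$, $R>\zeta$, with a known bound on the coefficients. If the exponents are only known to satisfy $\lambda_j\ge\Lambda_j$, where $\Lambda_j/j\to\kappa$, the minimax error is $n^{-\chi(\kappa/2)+o(1)}$, with
$$\chi(r)=\frac1\pi\arcsin\frac{R^r-\zeta^r}{R^r+\zeta^r}.$$
If they are known and uniformly separated, it is $n^{-\chi(\kappa)+o(1)}$. If one only knows that $\lambda_1\ge\beta$, it is $\exp\{-(2+o(1))\sqrt{\beta\log(R/\zeta)\log n/\pi}\}$. An eLU network with $\lceil\log^3n\rceil$ neurons, constrained by the known bounds, attains each of these rates.

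*Keywords:* Extreme-value theory, Expected Shortfall, neural networks, minimax rates, exponential sums.

62G32, 62C20, 68T07.

## 1. Introduction

Capital requirements often concern losses rarer than any on record. For a non-negative loss $X$ with a continuous distribution and quantile function $q$, their size is measured by the Conditional Tail Moment (CTM) of order $p>0$ [9],
$$\mathtt{CTM}_p(1-\alpha)=\frac1\alpha\int_0^\alpha q^p(1-u)\,du .$$
The case $p=1$ is the Expected Shortfall. Given order statistics $X_{1,n}\le\dots\le X_{n,n}$, the empirical version is $\widehat{\mathtt{CTM}}_p(1-i/n)=i^{-1}\sum_{j\le i}X^p_{n-j+1,n}$. Levels $\alpha\le1/n$ require extrapolation.

Allouche, Girard and Gobet [3], building on [2], extrapolate with a neural network (NN) whose exponential linear units (eLU) mimic a high-order expansion of the tail. They bound its approximation error and leave the statistical error aside. Their criterion [3, Equation (18)] drops the noisy indices $i\le\zeta n$, with $\zeta=0.02$ in the simulations. The training set is therefore
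$$\mathcal D_n=\big(\widehat{\mathtt{CTM}}_p(1-i/n):\ \zeta n<i\le n\big),$$
and the largest $\lfloor\zeta n\rfloor$ observations enter only through one sum. This reverses the usual practice, which keeps a vanishing top fraction of the sample and discards the rest. It raises the following question: *with $\zeta$ fixed, how accurately can any method recover an extreme CTM from $\mathcal D_n$?*

The minimax theory of the tail index [11, 8, 6] gives the rate $n^{-|\rho_2|/(1+2|\rho_2|)}$, where $\rho_2$ is the second-order parameter, but it relies on the top observations. Methods for missing or trimmed extremes [4, 19] let the lost fraction tend to zero, unless the model is exactly Pareto. Estimating $\rho_2$ is known to square the variance inflation of bias-reduced estimators [10]. Recently, Zhou [18] removed finitely many bias terms whose exponents are multiples of an unknown $\rho_2$, and expressed the cost through Müntz's distance formula, again on a vanishing top fraction. In numerical analysis, extrapolating an analytic function from noisy values is known to cost a fractional power of the noise [7, 17]. These results do not give the rate for $\mathcal D_n$, where infinitely many exponents may be unknown and the discarded tail is partly visible through its sum.

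Section 2 determines this rate. It rests on a two-constants inequality for exponential sums whose exponents need neither lie on a lattice nor be separated. Section 3 evaluates the rate for classical distributions, and Section 4 concludes. Auxiliary results are in Appendix A and the main proofs in Appendix B.

## 2. Extrapolation from a trimmed training set

### 2.1. Theoretical framework

The observations are i.i.d., non-negative and continuously distributed. Fix $p>0$, $\bar\gamma\in(0,1/p)$, $M>0$ and $0<\zeta<R<1$. Set
$$T=\log(R/\zeta),\qquad \ell=\log n,\qquad h(y)=\log q(1-Re^{-y}).$$
Our assumption is an infinite-order expansion of the local tail index $h'$.

$(\mathbf B_\infty)$ The function $h$ is continuously differentiable on $[0,\infty)$ and
$$h'(y)=\gamma+\sum_{j\ge1}b_je^{-\lambda_jy},\qquad 0<\gamma\le\bar\gamma,\quad \sum_j|b_j|\le M,\quad 0<\lambda_1<\lambda_2<\cdots .$$

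Coefficients may vanish, and no expansion is assumed below the quantile $q(1-R)$. In the notation of [3], $\lambda_j$ plays the role of $|\rho_2+\dots+\rho_{j+1}|$.

*Remark.* We expand $h'$ directly because, read literally, conditions $(\mathbf B_J)$ and $(\mathbf C_J)$ of [3] are incompatible for $J\ge3$. In their notation, $D(t)=\log L(t)-c_2t^{\rho_2}/\rho_2$ would satisfy $(D(tz)-D(t))/(c_2c_3t^{\bar\rho_3})\to R_3(z)$. Hence $R_3(zw)=R_3(z)+z^{\bar\rho_3}R_3(w)$, and $R_3'(1)=0$ would force $R_3\equiv0$.

Let $\Lambda=(\Lambda_j)$ be a positive nondecreasing sequence. We consider three classes of distributions satisfying $(\mathbf B_\infty)$:

- $\mathcal F(\Lambda)$, where $\lambda_j\ge\Lambda_j$ for all $j$;
- $\mathcal F_{\rm known}(\Lambda)$, where $\lambda_j=\Lambda_j$ for all $j$;
- $\mathcal F_{\rm tied}(\kappa)$, where $\lambda_j=j\lambda_1$ for an unknown $\lambda_1\ge\kappa$.

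For an arbitrary sequence of levels $\alpha_n\in(0,1/n]$, define
$$\mathcal R_n(\mathcal F)=\inf_{\hat C}\sup_{F\in\mathcal F}\mathbb E_F\left[1\wedge\frac{|\log\hat C-\log\mathtt{CTM}_p(1-\alpha_n)|}{\log(1/\alpha_n)}\right],$$
where $\hat C$ ranges over the positive measurable functions of $\mathcal D_n$. When $\alpha_n$ decays polynomially, the normalization $\log(1/\alpha_n)$ is absorbed by the $o(1)$ terms below. Finally, let
$$\chi_T(r)=\frac1\pi\arcsin\tanh\frac{rT}2,\qquad r\in[0,\infty].$$
This is the function $\chi$ of the abstract. It increases from $0$ to $1/2$.

### 2.2. Extrapolation properties of eLU networks

In this paragraph $T>0$ is arbitrary. The eLU function satisfies $\sigma^{\mathtt e}(x)=e^x-1$ for $x\le0$. For $S=\{\mu_1<\dots<\mu_d\}\subset(0,\infty)$, let $\mathcal N_T(S,\varepsilon)$ be the set of functions
$$g(y)=c+b_0y-\sum_{k=1}^d\frac{b_k}{\mu_k}\sigma^{\mathtt e}(-\mu_ky),\qquad\sum_{k=1}^d|b_k|\le1,\tag{1}$$
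such that $|g|\le\varepsilon$ on $[0,T]$. Let $\Omega_T(S,\varepsilon)$ be the largest value of $|b_0|$ on this set. This single quantity controls extrapolation to every level.

**Proposition 1.** *For all $g\in\mathcal N_T(S,\varepsilon)$ and $x\ge T$, one has $|g(x)|\le\varepsilon+(x-T)\,\Omega_T(S,2\varepsilon)$.*

**Proposition 2.** *Fix $T,\beta,r>0$ and $k_0\ge1$. As $\varepsilon\to0$:*

*(i) Uniformly over finite $S\subset[\beta,\infty)$ with $\mu_k\ge r(k+2)$ for $k\ge k_0$,*
$$\Omega_T(S,\varepsilon)=O\big(\varepsilon^{2\chi_T(r)}\log^2(1/\varepsilon)\big).$$

*(ii) Uniformly over all finite $S\subset[\beta,\infty)$,*
$$\Omega_T(S,\varepsilon)\le\exp\Big\{-(2+o(1))\sqrt{2\beta T\log(1/\varepsilon)/\pi}\Big\}.$$

The number $2\chi_T(r)$ is the harmonic measure, seen from the origin, of the slit $[e^{-rT},1)$ in the unit disc. When the $\mu_k$ are multiples of $r$, $g'$ is a power series in $e^{-ry}$, and (i) is essentially the classical two-constants theorem. The point of (i) is that the same exponent holds without any such structure, whatever the number of neurons.

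### 2.3. Estimation of conditional tail moments

Let $K=\lceil\ell^3\rceil$ and consider the network
$$h_\theta(y)=\theta_0y-\sum_{j=1}^K\frac{b_j}{\lambda_j}\sigma^{\mathtt e}(-\lambda_jy),\qquad \theta_0\in[0,\bar\gamma],\quad\sum_j|b_j|\le M,\quad\lambda_j\ge\Lambda_j .$$
For $\mathcal F_{\rm tied}(\kappa)$, take $\Lambda_j=j\kappa$. For $\mathcal F_{\rm known}(\Lambda)$, require in addition that each $\lambda_j$ be a term of $\Lambda$.

Set $\mathcal I=\{i:\zeta n<i\le Rne^{-1/\ell}\}$ and $y_i=\log(Rn/i)$. For $i\in\mathcal I$, the training set determines
$$X_{n-i,n}^p=(i+1)\,\widehat{\mathtt{CTM}}_p(1-(i+1)/n)-i\,\widehat{\mathtt{CTM}}_p(1-i/n).$$
This differencing removes the top sum, whose variance may be infinite. Following [2, 3], let $\hat\theta$ be a measurable minimizer, up to $1/n$, of the $L_1$ criterion
$$\mathcal L(\theta)=\frac1{|\mathcal I|^2}\sum_{i,j\in\mathcal I}\left|\log\frac{X_{n-i,n}}{X_{n-j,n}}-h_\theta(y_i)+h_\theta(y_j)\right|.$$
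Fix $R'\in(\zeta,R)$ and choose any anchor $k\in\mathcal I$ with $k\le R'n$. The estimator is
$$\hat C^{\mathtt{NN}}=\int_0^\infty e^{p\hat h(\log(R/\alpha_n)+t)-t}\,dt,\qquad \hat h(y)=\log X_{n-k,n}+h_{\hat\theta}(y)-h_{\hat\theta}(y_k).\tag{2}$$
The integral takes the place of the ReLU block of [3].

### 2.4. Minimax rates

**Theorem 3.** *Suppose that $\Lambda_j/j\to\kappa\in[0,\infty]$.*

*(i) $\mathcal R_n(\mathcal F(\Lambda))=n^{-\chi_T(\kappa/2)+o(1)}$.*

*(ii) If $\inf_j(\Lambda_{j+1}-\Lambda_j)>0$, then $\mathcal R_n(\mathcal F_{\rm known}(\Lambda))=n^{-\chi_T(\kappa)+o(1)}$.*

*(iii) If $0<\kappa<\infty$, then $\mathcal R_n(\mathcal F_{\rm tied}(\kappa))=n^{-\chi_T(\kappa/2)+o(1)}$.*

*In each case, the estimator (2) attains the rate.*

The exponent in (i) depends only on $\kappa$, the long-run average size of the high-order parameters. Changing the bound on $\rho_2$ alone has no effect on it, and a polynomial rate is possible exactly when $\kappa>0$. Comparing (i) with (ii), having to learn the hidden weights halves $\kappa$. By (iii), one unknown real parameter already causes this entire loss.

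In [3], the parameters $\rho_3,\rho_4,\dots$ are only required to be negative. The corresponding class has a constant sequence $\Lambda$, and its rate can also be found sharply.

**Theorem 4.** *If $\Lambda_j=\beta>0$ for all $j$, then*
$$\mathcal R_n(\mathcal F(\Lambda))=\exp\Big\{-(2+o(1))\sqrt{\beta T\log n/\pi}\Big\},$$
*and the estimator (2) attains this rate.*

The lower bounds hold for every function of $\mathcal D_n$. They thus cover the estimator of [3] with fixed $\zeta>0$ and anchors above $\zeta n$, whatever the architecture and optimizer. Since (2) does not use the top sum, that sum does not improve any of these exponents.

## 3. Illustration on classical distributions

Suppose that $1-F(x)=x^{-1/\gamma}A(x^{-s})$ for large $x$, with $s>0$, $A$ analytic near $0$ and $A(0)>0$. By the analytic inverse function theorem, $\log q(1-u)+\gamma\log u$ is an analytic function of $u^{s\gamma}$ near $0$. If $\gamma\le\bar\gamma$, then $F\in\mathcal F_{\rm tied}(s\gamma)$ for $R$ small enough. This covers all the distributions of [3, Table 1], taking Student's in absolute value.

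For the Burr distribution, $h'(y)=\gamma/(1-(Re^{-y})^{|\rho_2|})$, so any $R<1$ is allowed with a suitable $M$. Table 1 uses the four Burr parameters of [3].

| $\kappa=-\rho_2$ | $1$ | $1/2$ | $1/4$ | $1/8$ |
|---|---|---|---|---|
| Known exponents, $\chi_T(\kappa)$ | 0.411 | 0.271 | 0.150 | 0.077 |
| Learned exponents, $\chi_T(\kappa/2)$ | 0.271 | 0.150 | 0.077 | 0.039 |
| Untrimmed second-order rate, $\kappa/(1+2\kappa)$ | 0.333 | 0.250 | 0.167 | 0.100 |

Table 1: Exponents $a$ in the rate $n^{-a}$ when $\zeta/R=0.02$.

At this trimming level, the best rate with learned exponents is slower than the classical untrimmed rate in all four cases. These are worst-case asymptotic statements, so they do not contradict the experiments of [3] at $n=500$.

## 4. Conclusion

Under a convergent tail expansion, extreme CTMs can be learned after a fixed top fraction of the sample has been reduced to one sum. The density of the high-order exponents determines the polynomial rate, and a small constrained eLU network attains it.

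Our estimator needs $R$, $M$, $\bar\gamma$ and $\Lambda$, as well as a near-global minimizer of its criterion. Adaptation, dependent data and the behavior of gradient methods are not treated. For unbounded $\Lambda$ with $\kappa=0$, we identify the rate only as $n^{-o(1)}$.

## Appendix A. Preliminary results

Constants $C$ may change from line to line. They do not depend on $n$, $F$ or $\alpha_n$. We use three classical facts.

**(F1)** *Descartes' rule* [15, Part V, Problem 77]. A nonzero finite sum $\sum a_ke^{t_ks}$, with real $a_k$ and $t_1<t_2<\cdots$, has no more real zeros, counted with multiplicity, than $(a_k)$ has sign changes.

**(F2)** *Two-constants theorem* [16, Section 4.3]. Let $u$ be analytic on the right half-plane, with $|u|\le B$ there and $|u|\le\varepsilon\le B$ on $(0,t]$. Then $|u(y)|\le B(\varepsilon/B)^{(2/\pi)\arcsin(t/y)}$ for $y\ge t$.

**(F3)** *Interpolation inequality* [14]. On a fixed compact interval, for every $m\ge1$,
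$$\|u\|_\infty\le C_m\big(\|u\|_1+\|u\|_1^{m/(m+1)}\|u^{(m)}\|_\infty^{1/(m+1)}\big).$$

The first lemma is a total variation form of Lindeberg's replacement argument.

**Lemma 5.** *Let $Q_0,Q_1$ be laws on $[1,\infty)$ with finite variances, means $m_0,m_1$, and densities at least $c>0$ on $[1,2]$. With $C$ depending only on $c$,*
$$\|Q_0^{*N}-Q_1^{*N}\|_{TV}\le C\Big(\sqrt N|m_0-m_1|+\int x^2\,d|Q_0-Q_1|+Ne^{-N/C}\Big).$$

*Proof.* We may assume $N$ large. The difference is the sum of the $N$ terms $Q_0^{*i}*Q_1^{*(N-1-i)}*(Q_0-Q_1)$. Each $Q_j$ is a mixture giving weight $c$ to the uniform law $U$ on $[1,2]$. Up to a mass $Ce^{-N/C}$, a convolution of $N-1$ such laws therefore has the factor $U^{*2k}$, where $k=\lfloor cN/4\rfloor$.

The density $\phi$ of $U^{*k}$ is unimodal, and Fourier inversion bounds it by $C/\sqrt k$. Thus $\|\phi'\|_1\le C/\sqrt k$, and $u=\phi*\phi$ satisfies $\|u'\|_1\le C/\sqrt k$ and $\|u''\|_1\le C/k$. Since $\|u(\cdot-x)-u+xu'\|_1\le x^2\|u''\|_1/2$,
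$$\|u*(Q_0-Q_1)\|_1\le\frac{C|m_0-m_1|}{\sqrt k}+\frac Ck\int x^2\,d|Q_0-Q_1|.$$
Summing the $N$ terms gives the result. □

Consider a sequence, indexed by $n$, of real functions $f(y)=\Delta+\sum_kc_ke^{-\nu_ky}$ with $\Delta>0$ and $\nu_k>0$. We call it a *hidden perturbation* if
$$\Delta+\sum_k(1+\nu_k)^2|c_k|\to0$$
and there are a fixed $T'>T$ and sequences $\varepsilon=o(n^{-1/2})$ and $T'\le y_0=o(\ell)$, with $\varepsilon=o(\Delta e^{-y_0})$, such that
$$|f|+|f'|\le\varepsilon\ \text{ on }[0,T'],\qquad-\varepsilon\le f\le2\Delta\ \text{ on }[0,\infty),\qquad f\ge\Delta/2\ \text{ on }[y_0,\infty).\tag{A.1}$$

**Lemma 6.** *Let $\mathcal F$ be one of the classes of Paragraph 2.1. Suppose that the exponents of a hidden perturbation split into two sets, each contained in an exponent sequence allowed in $\mathcal F$. Then $\mathcal R_n(\mathcal F)\ge\Delta/C$ for large $n$.*

*Proof.* Write $f=\Delta+\phi_1-\phi_0$ according to the splitting, and let $\gamma_0=\bar\gamma/8$. For $t\in[0,2]$, define continuous functions $h_0,h_1$ by $h_i(y)=\gamma_0y$ for $y\le0$ and
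$$h_0'=\gamma_0+\phi_0-t\phi_0',\qquad h_1'=\gamma_0+\Delta+\phi_1-t\phi_1'\qquad\text{on }(0,\infty).$$
Then $h_1'-h_0'=f-tf'$, while $h_i'\to\gamma_0$ and $h_i''\to0$ uniformly. Let $F_i$ be the law of $\exp h_i(\log(R/V))$, with $V$ uniform on $(0,1)$. For large $n$, both laws belong to $\mathcal F$, and $0<ph_i'\le1/4$.

*Step 1: matching the mean of the discarded tail.* Set
$$W_i(s)=e^{p(h_i(T'+s)-h_i(T'))},\qquad \bar W=\int_0^1W_0^{1-\sigma}W_1^\sigma\,d\sigma,\qquad\omega(y)=\int_y^\infty\bar W(s)e^{-s}\,ds.$$
Since $\bar W(0)=1$ and $0\le\bar W'/\bar W\le1/4$, we have
$$e^{-y}\le\omega(y)\le\tfrac43e^{-3y/4},\qquad \tfrac34\omega\le-\omega'\le\omega.$$
The identity $W_1-W_0=\bar W\log(W_1/W_0)$, Fubini's theorem and an integration by parts give
$$\frac1p\int_0^\infty(W_1-W_0)e^{-s}\,ds=tf(T')\omega(0)+\int_0^\infty f(T'+y)\,(\omega+t\omega')(y)\,dy.\tag{A.2}$$
At $t=0$, (A.1) shows that this is at least $\Delta e^{-y_0}/2-C\varepsilon>0$. At $t=2$, the weight lies in $[-\omega,-\omega/2]$, so it is at most $C\varepsilon-\Delta e^{-y_0}/4<0$. The left-hand side is continuous in $t$, so we can fix $t$ such that (A.2) vanishes.

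*Step 2: the bulk.* Let $x_0=e^{h_0(T')}$ and $\psi=h_1^{-1}\circ h_0$. The variable $h_0^{-1}(\log X)$ has survival function $Re^{-y}$ under $F_0$ and $Re^{-\psi(y)}$ under $F_1$. We have $\psi(y)=y$ for $y\le0$. On $(0,T']$, (A.1) and the bounds on $h_1',h_1''$ give
$$|\psi(y)-y|+|\psi'(y)-1|\le C\varepsilon.$$
The likelihood ratio between the two laws of $X\wedge x_0$ is therefore $1+O(\varepsilon)$ uniformly, including at the atom. Their chi-square divergence is $o(1/n)$, so the total variation distance between the censored $n$-samples tends to $0$.

*Step 3: the top sum.* Let $N$ be the number of observations above $x_0$. Under both laws, $N/n\to Re^{-T'}\in(0,\zeta)$ in probability. Given the censored sample, the corresponding values of $(X/x_0)^p$ are i.i.d., with law $Q_i$ under $F_i$.

Let $E$ be standard exponential. Then $Q_0$ is the law of $W_0(E)$, and $Q_1$ is the law of $W_1(E)$ with $T'$ replaced by $\psi(T')$. This replacement changes $\log W_1(s)$ by at most $C\varepsilon s$. By Step 1, the means of $Q_0$ and $Q_1$ differ by $O(\varepsilon)$.

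Each $Q_i$ is the law of $e^{u(E)}$, where $u(0)=0$, $u'\le1/4$ and $u'\to p\gamma_0$ uniformly. The two densities are thus bounded by $Cx^{-5}$ and converge locally uniformly on $[1,\infty)$ to the same Pareto density. Hence $\int x^2\,d|Q_0-Q_1|\to0$.

By Lemma 5 and Step 2, the two joint laws of the censored sample and of $\sum_jX_j^p\mathbf 1\{X_j>x_0\}$ are at total variation distance $o(1)$. On $\{N\le\zeta n\}$ these data determine $\mathcal D_n$. The two laws of $\mathcal D_n$ are therefore at distance $o(1)$ as well.

*Step 4: separation.* For large $n$ and $y\ge\log(R/\alpha_n)$, (A.1) gives
$$h_1(y)-h_0(y)\ge\tfrac12\Delta(y-y_0)-\varepsilon y_0-4\Delta-2\varepsilon\ge\tfrac14\Delta\log(1/\alpha_n).$$
The two log-CTMs differ by at least $p\Delta\log(1/\alpha_n)/4$. By Le Cam's two-point argument, every estimator incurs a loss of at least $p\Delta/8$ with probability at least $1/2-o(1)$ under one of the two laws. □

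**Lemma 7.** *Let $\delta>0$.*

*(i) Let $(\nu_k)$ be a fixed positive sequence with $\nu_{k+1}-\nu_k\ge\sigma>0$ and $\nu_k/k\to r_0<\infty$. There is a hidden perturbation with exponents among the $\nu_k$ and*
$$\Delta\ge n^{-\chi_{T+2\delta}(r_0+\delta)-\delta+o(1)}.$$

*(ii) For each $\beta>0$, there is a hidden perturbation whose exponents form an increasing sequence in $[\beta,\infty)$, with*
$$\log\Delta\ge-(2+o(1))\sqrt{\beta(T+2\delta)\ell/\pi}.$$

*Proof.* Let $T'=T+\delta$. For parameters $r,\beta,A>0$, set
$$v(y)=\frac{\tanh(r(T+2\delta)/2)}{\tanh(r(y+\delta)/2)},\qquad G(y)=\frac A{\sqrt n}\cosh\Big(\frac\ell\pi\arccos v(y)\Big),\qquad f(y)=\int_0^ye^{-\beta s}G(s)\,ds.$$
As a function of $w=e^{-r(y+\delta)}$, $v$ maps the unit disc onto the right half-plane, where $|\Re\arccos v|\le\pi/2$. Since $\cosh$ is even, $G$ is analytic on the whole disc, and it is bounded by $A$. Cauchy's estimates give
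$$f'(y)=\sum_{k\ge1}g_ke^{-\mu_ky},\qquad\mu_k=\beta+r(k-1),\qquad|g_k|\le Ae^{-r\delta(k-1)}.\tag{A.3}$$
On $[0,T']$ we have $v\ge1$, so $|f|+|f'|\le\varepsilon:=(1+T')A/\sqrt n$. On $[T',\infty)$, $G$ is increasing and lies between $\frac12An^{-\arcsin(v)/\pi}$ and $An^{-\arcsin(v)/\pi}$. With $\Delta=f(\infty)\le A/\beta$, it follows that for $y\ge T'$,
$$\Delta\ge\frac A{2\beta}e^{-\beta y}n^{-\arcsin(v(y))/\pi}-\varepsilon,\qquad0\le\Delta-f(y)\le\frac A\beta e^{-\beta y}n^{-\chi_{T+2\delta}(r)}.\tag{A.4}$$

*Proof of (ii).* Take $r=1/\ell$ and $A=\ell^{-2}$. By (A.3), $\sum(1+\mu_k)^2|g_k|/\mu_k=O(1/\ell)$. At $y=\sqrt{(T+2\delta)\ell/(\pi\beta)}$ we have $v(y)\sim(T+2\delta)/y$, and the first part of (A.4) gives the stated bound on $\Delta$. The second part then gives (A.1) with $y_0=C\sqrt\ell$. Since $\Delta e^{-y_0}=n^{-o(1)}$, we also have $\varepsilon=o(\Delta e^{-y_0})$.

*Proof of (i).* Take $A=n^{-\delta}$ and $r=r_0+\xi$, where $\xi\in(0,\delta]$ is fixed below. Choose $\beta$ so large that $\mu_k\ge\nu_k$ for all $k$. Using $y=\sqrt\ell$ in (A.4) gives $\Delta\ge n^{-\chi_{T+2\delta}(r)-\delta+o(1)}$. The second part of (A.4) then gives $f\ge3\Delta/4$ beyond some $y_1=o(\ell)$. Moreover, $\Delta/\varepsilon$ grows polynomially, because $\chi_{T+2\delta}(r)<1/2$.

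It remains to move the exponents from $\mu_k$ to $\nu_k$. Keep the first $d=\lceil\ell/(r_0\delta)\rceil$ terms of (A.3), and let $f_d$ be their primitive vanishing at $0$, extended by $0$ to the negative half-line. Then $|f-f_d|+|f'-f_d'|=o(\varepsilon)$ uniformly on $(0,\infty)$.

Let $\tau\ge0$ be a random variable with Laplace transform
$$\Pi(s)=\prod_{j\le d}\frac{1+s/\mu_j}{1+s/\nu_j}=\prod_{j\le d}\Big(\frac{\nu_j}{\mu_j}+\frac{1-\nu_j/\mu_j}{1+s/\nu_j}\Big).$$
It exists because each factor is the transform of a mixture of an atom at $0$ and an exponential law. Its mean is at most $\sum_{j\le d}1/\nu_j=O(\log\ell)$.

Set $\tilde f(y)=\mathbb Ef_d(y-\tau)$. Its limit at infinity is $\Delta+o(\varepsilon)$. By Markov's inequality, it satisfies (A.1) with $2\varepsilon$ in place of $\varepsilon$ and $y_0=y_1+\sqrt\ell$.

The Laplace transform of $\tilde f'$ is $\Pi(s)\sum_{k\le d}g_k/(s+\mu_k)$. It is rational, vanishes at infinity, and its only poles are simple ones among the $-\nu_i$. Hence $\tilde f'(y)=\sum_{i\le d}a_ie^{-\nu_iy}$, with
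$$|a_i|\le\sum_{k\le d}|g_k|\,\frac{\prod_{j\ne k}|\mu_j-\nu_i|}{\prod_{j\ne i}|\nu_j-\nu_i|}.$$
For large $n$ and $j\le d$, we have $|\mu_j-\nu_i|\le|\nu_j-\nu_i|+2\xi d$, and this bound is smallest at $j=i$. Using $\log(1+x)\le\sqrt x$,
$$|a_i|\le Cn^{-\delta}\prod_{j\ne i}\Big(1+\frac{2\xi d}{\sigma|j-i|}\Big)\le Cn^{-\delta}\exp\big(4d\sqrt{2\xi/\sigma}\big).$$
Since $d=O(\ell)$ does not depend on $\xi$, we can fix $\xi$ so small that $|a_i|\le Cn^{-\delta/2}$. Then $\tilde f$ is a hidden perturbation. □

## Appendix B. Proofs of main results

**Proof of Proposition 1.** We count sign changes, as is customary for Chebyshev systems [5]. Let $x>T$. Take a finite grid $Y\subset[0,T]$ containing both endpoints. The functions (1) with $|g|\le\varepsilon$ on $Y$ form a compact symmetric polytope. They satisfy $|g'|\le2+2\varepsilon/T$, so for a fine grid they all belong to $\mathcal N_T(S,2\varepsilon)$.

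Let $g$ maximize $g(x)$ on this polytope. It suffices to show that $g$ is convex on $[T,\infty)$, since then $g'\le b_0$ there and $g(x)\le\varepsilon+(x-T)b_0$.

The Kuhn–Tucker conditions provide numbers $(a_y)_{y\in Y}$, with $a_yg(y)=\varepsilon|a_y|$, such that $E(s)=e^{-sx}-\sum_ya_ye^{-sy}$ satisfies
$$E(0)=E'(0)=0,\qquad b_kE(\mu_k)\le0\quad(1\le k\le d).$$
Let $m$ be the number of sign changes in the coefficients of $E$. By (F1), $m\ge2$ and $E(s)/s^2$ has at most $m-2$ real zeros. The sign changes also provide grid points $t_1>\dots>t_m$ with $g(t_j)=(-1)^{j-1}\varepsilon$.

Suppose that $g''(\xi_0)<0$ for some $\xi_0>T$. Two applications of the mean value theorem give further points $\xi_0>\xi_1>\dots>\xi_{m-2}$ such that $g''(\xi_j)$ has sign $(-1)^{j-1}$. For small $\eta>0$, the function
$$\eta+g''(y)=\eta-\sum_kb_k\mu_ke^{-\mu_ky}$$
has the same signs at these points and is positive at infinity. It thus has at least $m-1$ zeros. By (F1), there are indices $k_1<\dots<k_{m-1}$ with $(-1)^jb_{k_j}<0$, whence $(-1)^jE(\mu_{k_j})\ge0$.

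Moreover, $E(s)>0$ for large negative $s$. So $E(s)/s^2$ alternates weakly in sign at $m$ points, and has at least $m-1$ zeros counted with multiplicity. This is a contradiction. □

**Proof of Proposition 2(i).** We start from a kernel of Carleman type [1] and move the zeros of its Laplace transform by exponential convolutions, the operators studied in [12]. Rescaling $y$ reduces the claim to $r=1$. We may also add large exponents to $S$, with zero coefficients.

*Step 1: a kernel adapted to the integers.* On the upper half of the unit disc, define
$$\vartheta(w)=\arccos\Big(\tanh(T/2)\,\frac{1+w}{1-w}\Big),\qquad\Phi=\frac{e^{-N\vartheta}}{(1+N\vartheta)^2},\qquad N=\frac2\pi\log\frac1\varepsilon .$$
The map $\vartheta$ is conformal onto $\{0<\Re\vartheta<\pi/2,\ \Im\vartheta<0\}$. Thus $\Phi$ extends continuously to the closed half-disc, with $\Phi(1)=0$. On the boundary:

- on the semicircle, $\Re\vartheta=\pi/2$, so $|\Phi|\le\varepsilon$;
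- on $[-1,e^{-T}]$, $\vartheta$ decreases from $\pi/2$ to $0$, so $\Phi>0$;
- on $[e^{-T},1)$, $\Phi=e^{it}(1-it)^{-2}$, where $t$ increases from $0$ to $\infty$.

Let $k(y)=\pi^{-1}\Im\Phi(e^{-y})$ on $[0,T]$, and $k=0$ elsewhere. This function is absolutely continuous on $\mathbb R$. Changing variable to $t$,
$$\|k'\|_1\le\frac1\pi\int_0^\infty\Big(\frac1{1+t^2}+\frac2{(1+t^2)^{3/2}}\Big)dt<2.$$
Set $H(s)=\int k(y)e^{-sy}\,dy$ and $I(s)=\int_0^1\Phi(-t)t^{s-1}\,dt$. For $s>0$, apply Cauchy's theorem to $\Phi(w)w^{s-1}$ on the half-disc and take imaginary parts. This gives
$$\Big|H(s)-\frac{\sin\pi s}\pi I(s)\Big|\le\varepsilon.\tag{B.1}$$
Since $sI(s)\to\Phi(0)$ as $s\downarrow0$, for small $\varepsilon$ we have
$$H(0)\ge\Phi(0)-\varepsilon\ge\frac{\varepsilon^{1-2\chi_T(1)}}{CN^2}.\tag{B.2}$$

*Step 2: its zeros.* The function $I$ decreases to $0$, and $I(s)/\varepsilon\to\infty$ for each fixed $s$ as $\varepsilon\to0$. Let $J$ be the largest integer with $I(J+1/2)>\pi\varepsilon$. For small $\varepsilon$, $J\ge k_0$.

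By (B.1), $H(j+1/2)$ has sign $(-1)^j$ for $0\le j\le J$. So $H$ has zeros $z_j\in(j-1/2,j+1/2)$ for $1\le j\le J$. Also by (B.1), $|H(s)|\le2\varepsilon$ for $s\ge J+2$.

*Step 3: moving the zeros.* If $z>0$ and $H(z)=0$, then
$$k_z(y)=\int_0^\infty k(y+t)\,ze^{-zt}\,dt$$
vanishes outside $[0,T]$, since it equals $ze^{zy}H(z)$ for $y\le0$. It satisfies $\|k_z'\|_1\le\|k'\|_1$ and $k_z-k_z'/z=k$, so its transform is $H(s)/(1-s/z)$. For $\nu>0$, the kernel $(z/\nu)k+(1-z/\nu)k_z$ therefore has transform
$$H(s)\,\frac{1-s/\nu}{1-s/z}.$$
When $\nu\ge z$, this kernel is a convex combination, so the $L_1$ norm of the derivative does not increase.

Apply this operation successively with $z=z_j$ and $\nu=\nu_j:=\min(\mu_j,J+2)$, for $j\le J$. We obtain a kernel $\tilde k$ supported on $[0,T]$, with transform
$$\tilde H(s)=H(s)\prod_{j\le J}\frac{1-s/\nu_j}{1-s/z_j}.$$
For $j\ge k_0$ we have $z_j\le\nu_j\le J+2$, so the $j$th factor lies in $[0,1]$ when $s\ge J+2$. For $j<k_0$, the ratio $z_j/\nu_j$ is bounded, and so is the factor on $[J+2,\infty)$. Consequently,
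$$\|\tilde k'\|_1\le C,\qquad|\tilde H|\le C\varepsilon\ \text{ on }[J+2,\infty),\qquad\tilde H(0)=H(0).$$
Any exponent $\mu_j<J+2$ has $j\le J$ and is a zero of $\tilde H$. Thus $|\tilde H(\mu_j)|\le C\varepsilon$ for all $j$.

For $g\in\mathcal N_T(S,\varepsilon)$, integration by parts gives
$$b_0H(0)+\sum_{j\ge1}b_j\tilde H(\mu_j)=\int\tilde kg'=-\int\tilde k'g.$$
Hence $|b_0|H(0)\le C\varepsilon$, and (B.2) concludes the proof. □

**Proof of Proposition 2(ii).** Fix a small $\delta>0$, and let $D(y)=g(y+2\delta)-2g(y+\delta)+g(y)$. The function $e^{\beta y}D(y)$ extends analytically to the right half-plane, where it is bounded by $1/\beta$. On $[0,T-2\delta]$ it is bounded by $C\varepsilon$. For $y\ge T-2\delta$, (F2) and the arithmetic-geometric mean inequality give
$$|D(y)|\le Ce^{-\beta y}\varepsilon^{2(T-2\delta)/(\pi y)}\le Ce^{-\delta y}\exp\Big\{-2\sqrt{2(\beta-\delta)(T-2\delta)\log(1/\varepsilon)/\pi}\Big\}.$$
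Insert these bounds in $\delta b_0=g(\delta)-g(0)+\sum_{i\ge0}D(i\delta)$. The result follows because $\delta$ is arbitrary. □

**Proof of Theorems 3 and 4: upper bounds.**

*Step 1: approximation.* We have $e^{-\lambda y}=\sum_{m\ge0}a_m(\lambda)(1-y/T)^m$, with $a_m(\lambda)=e^{-\lambda T}(\lambda T)^m/m!\in[0,1]$. The vector $\big(\sum_jb_ja_m(\lambda_j)\big)_{m\le K-2}$ is a countable convex combination of $0$ and the vectors $\pm M(a_m(\lambda_j))_{m\le K-2}$. It thus lies in their convex hull in $\mathbb R^{K-1}$.

By Carathéodory's theorem, at most $K$ of the true exponents suffice to reproduce this vector. Since $\Lambda$ is nondecreasing, they define an admissible parameter $\theta^\star$. For large $n$,
$$|h_{\theta^\star}'-h'|\le2M\sum_{m\ge K-1}\Big(1-\frac1{T\ell}\Big)^m\le\frac1n\quad\text{on }[1/\ell,T].$$

*Step 2: error on the training window.* Write $X_{n-i,n}=q(1-V_{i+1,n})$, with uniform order statistics. Massart's inequality [13] bounds by $2e^{-2nt^2}$ the probability that the empirical distribution function deviates from the true one by more than $t$. Hence, outside an event of probability at most $2e^{-\ell^2}$, we have $|V_{i+1,n}-i/n|\le\ell/\sqrt n$ for all $i$. We work outside that event.

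For $i\in\mathcal I$, we then have $V_{i+1,n}\le R$ and $|\log X_{n-i,n}-h(y_i)|\le C\ell/\sqrt n$. Set $g=\hat h-h$. From $\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)+1/n$ we deduce
$$|\mathcal I|^{-2}\sum_{i,j\in\mathcal I}|g(y_i)-g(y_j)|\le C\ell/\sqrt n.$$
Fix a small $\delta\in(0,\log(R/R'))$. Since $g$ is Lipschitz and the $y_i$ have mesh $O(1/n)$, there is a constant $c$ with $\int_\delta^T|g-c|\le C\ell/\sqrt n$.

Each derivative of $g$ is bounded on $[\delta,T]$, uniformly in $n$ and $F$. At the anchor, $y_k\in[\delta,T]$ and $|g(y_k)|\le C\ell/\sqrt n$. Applying (F3) with $m$ large gives
$$|g|\le Cn^{-1/2+\delta/2}\quad\text{on }[\delta,T].$$

*Step 3: extrapolation.* Truncating the series shows that $g(\delta+\cdot)/(2M)$ is a uniform limit on $[0,\infty)$ of elements of $\mathcal N_{T-\delta}(S,n^{-1/2+\delta})$. Here $S$ ranges over finite sets of true and fitted exponents. Proposition 1 yields, for $y\ge T$,
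$$|g(y)|\le C(1+y)u_n,\qquad u_n=n^{-1/2+\delta}+\sup_S\Omega_{T-\delta}(S,2n^{-1/2+\delta}).$$
Let $x=\log(R/\alpha_n)$. Since $|h(x+t)-h(x)-\gamma t|\le M/\Lambda_1$ and $p\bar\gamma<1$, the probability density on $(0,\infty)$ proportional to $e^{ph(x+t)-t}$ has bounded mean. The same is true with $\hat h$ in place of $h$. Jensen's inequality, applied with each of the two densities, gives
$$|\log\hat C^{\mathtt{NN}}-\log\mathtt{CTM}_p(1-\alpha_n)|\le C(1+x)u_n.$$
The loss is therefore at most $Cu_n$.

*Step 4: counting exponents.* In $\mathcal F(\Lambda)$, the set $S$ merges two sequences bounded below by $\Lambda$, so $\mu_k\ge\Lambda_{\lceil k/2\rceil}$. Proposition 2(i) applies for every $r\in(0,\kappa/2)$ and gives
$$u_n\le n^{-(1-2\delta)\chi_{T-\delta}(r)+o(1)}.$$
Letting $\delta\downarrow0$ and $r\uparrow\kappa/2$ proves the upper bounds in Theorem 3(i) and (iii). The case $\kappa=0$ is trivial, since the loss is at most $1$.

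In $\mathcal F_{\rm known}(\Lambda)$ we have $\mu_k\ge\Lambda_k$, so every $r<\kappa$ is allowed, which gives (ii). For Theorem 4, use Proposition 2(ii) and let $\delta\downarrow0$. □

**Proof of Theorems 3 and 4: lower bounds.** If $\kappa=\infty$, take two Pareto laws with tail indices $\bar\gamma/2$ and $\bar\gamma/2+1/(\ell\sqrt n)$. Their $n$-samples are at total variation distance $o(1)$, and their normalized log-CTMs differ by at least $p/(\ell\sqrt n)$. This gives the exponent $1/2$.

If $\kappa<\infty$, we combine Lemma 6 with Lemma 7(i) and let $\delta\downarrow0$. Only the sequence $(\nu_k)$ remains to be chosen.

- For Theorem 3(i), take $r_0>\kappa/2$ and $\nu_k=r_0(k+k_0)$. If $k_0$ is large, both $(\nu_{2j-1})$ and $(\nu_{2j})$ dominate $\Lambda$. Then let $r_0\downarrow\kappa/2$.
- For Theorem 3(ii), take $\nu_k=\Lambda_k$.
- For Theorem 3(iii), fix an integer $Q\ge1$, and let $(\nu_k)$ enumerate the positive multiples of $\kappa$ and of $\kappa(1+1/Q)$. The gaps are at least $\kappa/Q$, and each period of length $(Q+1)\kappa$ contains $2Q$ points. Thus $r_0=\kappa(Q+1)/(2Q)$, which tends to $\kappa/2$ as $Q\to\infty$.

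The lower bound in Theorem 4 follows in the same way from Lemma 6 and Lemma 7(ii). □
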